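# Lower Bounds for SDPNAL+ and ADMM on Almost Every Inexact Quadratic Assignment Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Sun and Toh demonstrated their solver SDPNAL+ on the Povh–Rendl doubly nonnegative relaxation of the quadratic assignment problem (QAP). We prove that, for almost every pair of symmetric data matrices, the dual of this relaxation has an optimal solution if and only if the relaxation is exact. For symmetric data with i.i.d. bounded entries that have a density, there is no KKT point with probability tending to one.

We then derive iteration lower bounds for almost every inexact instance, with constants depending on the instance, the starting point and the parameters. To reach a relative KKT residual $\varepsilon$, SDPNAL+ with its published regularization and inner stopping rule needs $\Omega(\varepsilon^{-1/2})$ Newton steps, even with geometrically increasing penalties. The convergent three-block method ADMM+ with a fixed penalty needs $\Omega(\varepsilon^{-3/2})$ iterations. For its Halpern-anchored version the count is $\Theta(\varepsilon^{-3/2})$.

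## 1 Introduction

Fix $n\ge3$. Let $\mathcal S^n$ denote the real symmetric matrices of order $n$, with the Frobenius norm. Let $\mathcal K$ and $\mathcal P$ be the cones of positive semidefinite and of entrywise nonnegative matrices in $\mathcal S^{n^2}$. We write $e\in\mathbb R^n$ for the vector of ones and put $E=ee^T$.

Arrays $(t_{ik})\in\mathbb R^{n\times n}$ are identified with vectors in $\mathbb R^{n^2}$. A matrix $Y\in\mathcal S^{n^2}$ has blocks $Y^{ij}$ and entries $Y_{ik,jl}=(Y^{ij})_{kl}$. For a permutation $\pi$, let $x^\pi$ be the indicator of $\{(i,\pi(i))\}$ and let $Y_\pi=x^\pi(x^\pi)^T$.

Given $A,B\in\mathcal S^n$ and $C=B\otimes A$, the QAP asks for $\min_\pi\langle C,Y_\pi\rangle$. The relaxation of Povh and Rendl [13] is

$$
({\rm P})\qquad v=\min\Big\{\langle C,Y\rangle\ \Big|\ \sum_iY^{ii}=I,\ \ \langle I,Y^{ij}\rangle=\delta_{ij},\ \ \langle E,Y^{ij}\rangle=1,\ \ Y\in\mathcal K\cap\mathcal P\Big\}.
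$$

We denote its feasible set by $\mathcal F$. We call $(A,B)$ *exact* if $v=\min_\pi\langle C,Y_\pi\rangle$, and *inexact* otherwise. After deleting redundant equations, write the equalities as $\mathcal AY=b$ with $\mathcal A$ surjective. The dual is

$$
({\rm D})\qquad \sup\{\langle b,y\rangle\mid \mathcal A^*y+S+Z=C,\ S\in\mathcal K,\ Z\in\mathcal P\}.
$$

The equalities fix $\operatorname{tr}Y=n$, so (D) is strictly feasible and has value $v$.

Put $R=\mathcal A^*y+S+Z-C$. The methods studied here use the augmented Lagrangian

$$
L_\sigma(y,S,Z;X)=-\langle b,y\rangle+\langle X,R\rangle+\tfrac\sigma2\|R\|^2 .
$$

As in [21], the residual $\eta(X,y,S,Z)$ is the largest of

$$
\frac{\|\mathcal AX-b\|}{1+\|b\|},\quad \frac{\|R\|}{1+\|C\|},\quad \frac{\operatorname{dist}(X,\mathcal K)}{1+\|X\|},\quad \frac{\operatorname{dist}(X,\mathcal P)}{1+\|X\|},
$$

$$
\frac{\operatorname{dist}(S,\mathcal K)}{1+\|S\|},\quad \frac{\operatorname{dist}(Z,\mathcal P)}{1+\|Z\|},\quad \frac{|\langle X,S\rangle|}{1+\|X\|+\|S\|},\quad \frac{|\langle X,Z\rangle|}{1+\|X\|+\|Z\|}.
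$$

Any $y$ and any $Z\in\mathcal P$ also give the usual certified bound

$$
\ell(y,Z)=\langle b,y\rangle+n\,\lambda_{\min}(C-\mathcal A^*y-Z)\le v .
$$

Yang, Sun and Toh [21] reached $\eta<10^{-6}$ on all 95 of their instances of (P) with SDPNAL+. The first order methods ADMM+ [18] and SDPAD [20] did so on 39 and 30. The theory in [21] gives bounded multipliers and, under a second order condition, linear convergence of the outer iterations. It assumes a positive definite feasible point, which (P) lacks [22]. We ask how much of this theory can extend to (P).

The failure of Slater's condition does not settle the question. Pataki [12] characterizes the semidefinite systems for which *some* objective has a duality gap or an unattained dual. Genericity theorems such as those of [1] perturb the constraints as well. Here the constraints are fixed, and the objectives $B\otimes A$ form a null set in $\mathcal S^{n^2}$.

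It is known that equivalent doubly nonnegative formulations can have different duality properties [2, 8]. The Lagrangian relaxation of [10] works with a very large multiplier, and ADMM reaches high accuracy on the QAP after facial reduction [11]. To our knowledge, these works do not determine which instances of (P) have multipliers.

On the algorithmic side, local linear convergence results such as [5] presuppose a KKT point, while [15] studies the convergence of ADMM without one. Slow regions are described in [9]. The ADMM lower bound of [3] uses a constructed problem that changes with the iteration budget. Our bounds hold on a fixed, typical instance of a standard benchmark.

Section 2 proves that dual attainment and exactness coincide almost everywhere. The main idea is a rotation of the data that preserves the objective on $\mathcal F$ but changes the dual. Section 3 shows that, on almost every inexact instance, $\eta\le\varepsilon$ forces $\|y\|=\Omega(\varepsilon^{-1/2})$. Section 4 bounds how fast each method can move $y$ and obtains the following counts on those instances.

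| Method, as specified in Section 4 | To reach $\eta\le\varepsilon$ | To reach $v-\ell\le\varepsilon$ |
|---|---|---|
| SDPNAL+ (Newton steps) | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1})$ |
| ADMM+, fixed penalty | $\Omega(\varepsilon^{-3/2})$ | $\Omega(\varepsilon^{-3})$ |
| Anchored ADMM+, fixed penalty | $\Theta(\varepsilon^{-3/2})$ | $\Omega(\varepsilon^{-3})$ |

Thus the boundedness of the multipliers in [21] cannot extend to (P). Nor can outer linear convergence be strengthened there to linear convergence of $\eta$ per Newton step.

The bounds are asymptotic in $\varepsilon$ and do not model the restart heuristics of the software. We do not claim that SDPNAL+ attains its bound. The exceptional null set may contain structured data, and Remark 2.1 says what we prove for zero diagonals.

Below, $c$ and $K$ are positive constants that may change from line to line. They may depend on the instance, the starting point and the fixed parameters of a method, but not on an iteration count or a tolerance.

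## 2 Dual Attainment for the QAP Relaxation

### 2.1 The Feasible Set

Put $r_i=e_i\otimes e$, $\bar r_k=e\otimes e_k$, $\mathbf 1=e\otimes e$ and $J=I-E/n$. Let $\Xi$ consist of the $2n$ vectors $r_i-\mathbf 1/n$ and $\bar r_k-\mathbf 1/n$, and let $U$ be their span. Define

$$
W=\sum_{\xi\in\Xi}\xi\xi^T=J\otimes E+E\otimes J .
$$

The equations $\mathcal AY=b$ imply $\langle W,Y\rangle=0$.

Following [22], the positions $(ik,il)$ with $k\ne l$ and $(ik,jk)$ with $i\ne j$ are called *gangster* positions. They fall into groups whose sums (P) sets to zero. By *line sums* we mean row and column sums.

We also use the barycenter from [22],

$$
\widehat Y=\frac1{n!}\sum_\pi Y_\pi=\frac1{n^2}E\otimes E+\frac1{n-1}J\otimes J .
$$

It is positive definite on $U^\perp$, and its non-gangster entries are at least $1/(n(n-1))$. Part (a) of the next lemma is standard.

**Lemma 2.1.** *Let $Y\in\mathcal F$ and let $x$ be its diagonal, viewed as an array.*

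*(a) The gangster entries of $Y$ vanish, $x$ is doubly stochastic, and $Yr_i=Y\bar r_k=x$ for all $i,k$.*

*(b) For every $\pi$, we have $\|Y-Y_\pi\|\le K\sum_{i}\sum_{k\ne\pi(i)}x_{ik}$.*

*(c) If $Y$ is an extreme point of $\mathcal F$, then the graph on $\{a:x_a>0\}$ that joins $a$ and $a'$ when $Y_{aa'}>0$ is connected.*

*Proof.* (a) The first two claims follow from the constraints and nonnegativity. Since $Y\succeq0$ and $\langle W,Y\rangle=0$, we have $YU=0$. Hence the vectors $Yr_i$ and $Y\bar r_k$ all coincide. Finally, $(Yr_i)_{ik}=x_{ik}$.

(b) Call the double sum $\delta$. By (a), $0\le Y_{aa'}\le\min(x_a,x_{a'})$, so entries outside the support of $Y_\pi$ are at most $\delta$. For $a=(i,\pi(i))$ and $a'=(j,\pi(j))$,

$$
1\ge Y_{aa'}=x_a-\sum_{l\ne\pi(j)}Y_{a,jl}\ge1-2\delta .
$$

(c) Otherwise $Y=Y_1+Y_2$, where $Y_1,Y_2\in\mathcal K\cap\mathcal P$ are nonzero and supported on disjoint index sets. Their diagonals $x_\nu$ satisfy $Y_\nu r_i=Y_\nu\bar r_k=x_\nu$. Therefore $r_i^Tx_\nu=r_i^TY_\nu\bar r_k=\bar r_k^Tx_\nu$ for all $i,k$. Call this common value $m_\nu>0$. Then $Y_\nu/m_\nu\in\mathcal F$ and $m_1+m_2=1$, so $Y$ is not extreme. ∎

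The next error bound is of the type introduced by Sturm [17].

**Lemma 2.2.** *For $X$ in a bounded set, $\operatorname{dist}(X,\mathcal F)\le K\sqrt\delta$, where*

$$
\delta=\|\mathcal AX-b\|+\operatorname{dist}(X,\mathcal K)+\operatorname{dist}(X,\mathcal P).
$$

*Proof.* We may assume $\delta\le1$. Each gangster entry is at least $-\delta$ and lies in a group with sum $O(\delta)$, so it is $O(\delta)$. From $X+\delta I\succeq0$ and $\langle W,X+\delta I\rangle=O(\delta)$ we get $\|X\xi\|=O(\sqrt\delta)$ for $\xi\in\Xi$.

Hence $X$ is within $O(\sqrt\delta)$ of some $X'$ with $\mathcal AX'=b$, $X'U=0$ and zero gangster entries. For $s=K\sqrt\delta$ with $K$ large enough, $(X'+s\widehat Y)/(1+s)\in\mathcal F$. ∎

### 2.2 A Diagonal Rescaling Test

Let $Y\in\mathcal F$ have diagonal $x$. Call an array $t$ *balanced* for $Y$ if the entrywise product $x\circ t$ has zero line sums. For such $t$, put

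$$
D=\operatorname{Diag}(t),\qquad H=DY+YD .
$$

The gangster entries of $H$ vanish, and its diagonal is $2x\circ t$. Lemma 2.1(a) gives

$$
r_i^THr_j=r_i^TH\bar r_l=0\quad\text{for all } i,j,l. \tag{1}
$$

Thus $\mathcal AH=0$.

**Definition.** The pair $(A,B)$ is *unstable* if $\langle C,H\rangle\ne0$ for some optimal $Y$ and some $t$ balanced for $Y$.

**Lemma 2.3.** *Let $(A,B)$ be unstable. There are $\kappa,s_0>0$ and matrices $Y(s)\in\mathcal K\cap\mathcal P$ of trace $n$ such that*

$$
\|\mathcal AY(s)-b\|\le Ks^2,\qquad \langle C,Y(s)\rangle\le v-\kappa s\qquad(0\le s\le s_0). \tag{2}
$$

*Moreover, for all $y$ and all $Z\in\mathcal P$,*

$$
v-\ell(y,Z)\ge \frac{c}{1+\|y\|}. \tag{3}
$$

*In particular, (D) has no optimal solution.*

*Proof.* Choose the sign of $t$ so that $\langle C,H\rangle<0$. For small $s$, the matrix

$$
(I+sD)Y(I+sD)=Y+sH+s^2DYD
$$

lies in $\mathcal K\cap\mathcal P$ and has trace $n+O(s^2)$. Scaling it to trace $n$ gives (2).

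Next, $\langle C,Y(s)\rangle\ge\ell(y,Z)-K\|y\|s^2$, so $v-\ell(y,Z)\ge\kappa s-K\|y\|s^2$. Taking $s$ to be a small multiple of $1/(1+\|y\|)$ gives (3). Every feasible point of (D) therefore has $\langle b,y\rangle\le\ell(y,Z)<v$. ∎

**Example.** Let $n=4$. Let $B$ be the adjacency matrix of the matching $\{12,34\}$, and $A$ that of the star with center $1$. By Lemma 2.1(a), the objective equals $2$ on all of $\mathcal F$.

Take $Y=(Y_{\rm id}+Y_\pi)/2$, where $\pi$ is the cycle $1\to2\to3\to1$. The array $t=x^{\rm id}-x^\pi$ is balanced, and

$$
\langle C,H\rangle=(A_{12}+A_{21}+A_{34})-(A_{23}+A_{32}+A_{14})=1 .
$$

So this instance is unstable.

### 2.3 Generic and Random Instances

For $q\perp e$, let $G(q)$ have zero diagonal and off-diagonal entries $(q_i+q_j)/\sqrt{2n-4}$. Then $\langle G(q),G(q')\rangle=q^Tq'$. Hence $(q,\beta)\mapsto G(q)+\operatorname{Diag}(\beta)$ is an isometry from $e^\perp\times e^\perp$ onto a subspace $\mathcal S_1\subset\mathcal S^n$. Decompose

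$$
B=B_0+B_1,\quad B_1=G(q)+\operatorname{Diag}(\beta),\qquad A=A_0+A_1,\quad A_1=G(p)+\operatorname{Diag}(\alpha),
$$

with $A_0,B_0\perp\mathcal S_1$. Obtain $B_\theta$ from $B$ by replacing $(q,\beta)$ with

$$
q_\theta=q\cos\theta+\beta\sin\theta,\qquad \beta_\theta=-q\sin\theta+\beta\cos\theta .
$$

Obtain $A_\theta$ by the same rotation of $(p,\alpha)$. These are orthogonal transformations of $\mathcal S^n$.

**Lemma 2.4.** *Let $Y\in\mathcal F$ have diagonal $x$, and put $\mathcal L=n\operatorname{Diag}(x)-Y$.*

*(a) The value $\langle B_\theta\otimes A_\theta,Y\rangle$ does not depend on $\theta$.*

*(b) For balanced $t$, the function $\theta\mapsto\langle B_\theta\otimes A_\theta,H\rangle$ is a trigonometric polynomial of degree at most two. Its coefficient of $\cos2\theta$ is*

$$
-\frac{1}{2n-4}\,\langle qp^T-\beta\alpha^T,\ \mathcal Lt\rangle .
$$

*Proof.* (a) By Lemma 2.1(a), the matrix with entries $\langle A_1,Y^{ij}\rangle$ equals $G(xp)+\operatorname{Diag}(x\alpha)$, which lies in $\mathcal S_1$. Hence $\langle B_0\otimes A_1,Y\rangle=0$. Lemma 2.1(a) is symmetric in the two tensor factors, so $\langle B_1\otimes A_0,Y\rangle=0$ as well. Therefore

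$$
\langle B\otimes A,Y\rangle=\langle B_0\otimes A_0,Y\rangle+\langle qp^T+\beta\alpha^T,x\rangle .
$$

The rotation preserves $qp^T+\beta\alpha^T$.

(b) Terms containing $A_0$ or $B_0$ have degree at most one in $\theta$. For the remaining term, note that $Y\mathbf 1=nx$, so $H\mathbf 1=2n\,x\circ t-\mathcal Lt$. By (1),

$$
\sum_{i,j,k,l}(q_i+q_j)(p_k+p_l)H_{ik,jl}=2\langle qp^T,H\mathbf 1\rangle=4n\langle qp^T,x\circ t\rangle-2\langle qp^T,\mathcal Lt\rangle .
$$

The diagonal of $H$ contributes $8\langle qp^T,x\circ t\rangle$ to this sum, and the gangster positions contribute nothing. Subtract the diagonal contribution, divide by $2n-4$, and add the term from $\operatorname{Diag}(\beta)\otimes\operatorname{Diag}(\alpha)$. This gives

$$
\langle B_1\otimes A_1,H\rangle=2\langle qp^T+\beta\alpha^T,x\circ t\rangle-\frac1{n-2}\langle qp^T,\mathcal Lt\rangle .
$$

Apply this identity to the rotated data. The first term is constant, and the coefficient of $\cos2\theta$ in $q_\theta p_\theta^T$ is $(qp^T-\beta\alpha^T)/2$. ∎

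The matrix $\mathcal L$ is the weighted Laplacian of the graph in Lemma 2.1(c). This lets us make the coefficient nonzero without knowing the optimal solution.

**Lemma 2.5.** *Let $(A,B)$ be inexact. Suppose that*

$$
q^T\Delta p\ne\beta^T\Delta\alpha\quad\text{for every nonzero }\Delta\in\{0,\pm1\}^{n\times n}\text{ with zero line sums.} \tag{4}
$$

*Then $(A_\theta,B_\theta)$ is unstable for all but at most four $\theta\in[0,2\pi)$.*

*Proof.* Take an optimal extreme point $Y$ of $\mathcal F$. By Lemma 2.4(a), it is optimal for every $\theta$. By inexactness and Lemma 2.1(b), its diagonal $x$ is not a permutation matrix. The bipartite support graph of $x$ therefore contains a cycle. Alternating signs along it give an array $\Delta$ as in (4), supported where $x>0$.

Put $M=qp^T-\beta\alpha^T$. Let $f$ minimize $\sum_ax_a(M_a-f_a)^2$ over the span of the $r_i$ and $\bar r_k$, and put $t=M-f$. The normal equations say that $t$ is balanced. Hence

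$$
r_i^T\mathcal Lt=n\,r_i^T(x\circ t)-\langle x,t\rangle=0,
$$

and likewise $\bar r_k^T\mathcal Lt=0$. It follows that

$$
\langle M,\mathcal Lt\rangle=\langle t,\mathcal Lt\rangle=\tfrac12\sum_{a,a'}Y_{aa'}(t_a-t_{a'})^2 .
$$

Suppose this is zero. By Lemma 2.1(c), $t$ is constant on the support of $x$, and the constant is zero because $t$ is balanced. Then $\langle\Delta,M\rangle=\langle\Delta,f\rangle=0$, contrary to (4).

So the trigonometric polynomial of Lemma 2.4(b) is nonzero, and it has at most four roots in $[0,2\pi)$. ∎

**Theorem 2.6.** *For each $n\ge3$ and Lebesgue almost every $(A,B)\in\mathcal S^n\times\mathcal S^n$, the following hold.*

*(a) If $(A,B)$ is inexact, then it is unstable, and (D) has no optimal solution.*

*(b) If $(A,B)$ is exact, then (P) has a unique solution $Y_\pi$. Moreover, (D) has an optimal solution with $Y_\pi+S\succ0$ and $Y_\pi+Z$ entrywise positive.*

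*Proof.* All sets of instances considered here are semialgebraic, hence measurable.

(a) Let $\mathcal B$ be the set of inexact pairs that are not unstable. Condition (4) excludes the zeros of finitely many nonzero polynomials, so it holds almost everywhere. Rotation preserves exactness by Lemma 2.4(a). Thus Lemma 2.5 shows that, for almost every $(A,B)$, only finitely many $\theta\in[0,2\pi)$ have $(A_\theta,B_\theta)\in\mathcal B$. Each rotation preserves Lebesgue measure, so Tonelli's theorem gives $\operatorname{vol}(\mathcal B)=0$.

(b) Fix $B$ with distinct diagonal entries. For each $\pi$, the matrices $A$ for which $Y_\pi$ is optimal form a convex set, whose boundary is null. It suffices to treat $A$ in its interior.

Define $A'=\operatorname{Diag}(\alpha')$ by $\alpha'_{\pi(i)}=B_{ii}$. For $Y\in\mathcal F$ with diagonal $x$,

$$
\langle B\otimes A',Y_\pi-Y\rangle=\tfrac12\sum_{i,k}(B_{ii}-\alpha'_k)^2x_{ik}.
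$$

The point $Y_\pi$ remains optimal for $A+sA'$ with some $s>0$. Lemma 2.1(b) then gives

$$
\langle C,Y-Y_\pi\rangle\ge c\|Y-Y_\pi\|\qquad(Y\in\mathcal F). \tag{5}
$$

This proves uniqueness. Now consider the convex cone

$$
\mathcal N=\operatorname{range}\mathcal A^*+(\mathcal K\cap Y_\pi^\perp)+(\mathcal P\cap Y_\pi^\perp),
$$

and let $H$ belong to its dual cone $\mathcal N^*$. Then $\mathcal AH=0$, the form $H$ is positive semidefinite on $(x^\pi)^\perp$, and $H$ is nonnegative wherever $Y_\pi$ vanishes. In particular, its gangster entries are zero.

We claim that $HU=0$. Since $\Xi\subset(x^\pi)^\perp$ and $\langle W,H\rangle=0$, every $\xi\in\Xi$ has $\xi^TH\xi=0$. Hence $w^TH\xi=0$ for all $w\perp x^\pi$. The quadratic form $H$ also vanishes at $\mathbf 1$ and at $\xi+\mathbf 1/n$, which is some $r_i$ or $\bar r_k$. Therefore $\mathbf 1^TH\xi=0$. As $\mathbf 1\not\perp x^\pi$, the claim follows.

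For $\delta>0$, put $H'=H+\delta(\widehat Y-Y_\pi)$. It is positive definite on $U^\perp\cap(x^\pi)^\perp$ and positive at the non-gangster zeros of $Y_\pi$. A Schur complement shows that $Y_\pi+sH'\in\mathcal F$ for small $s>0$. Applying (5) and letting $\delta\to0$ gives $\langle C,H\rangle\ge c\|H\|$ on $\mathcal N^*$.

Thus $C\in\operatorname{int}\operatorname{cl}\mathcal N=\operatorname{int}\mathcal N$. The relative interior of a sum of convex sets is the sum of their relative interiors [14, Corollary 6.6.2]. This gives the required $(y,S,Z)$. ∎

**Corollary 2.7.** *Let the entries of $A$ and $B$ on and above the diagonal be i.i.d. from a fixed distribution with bounded support and a density. Then $(A,B)$ is unstable with probability tending to one as $n\to\infty$.*

*Proof.* By Theorem 2.6, it suffices to prove inexactness. In this proof, constants do not depend on $n$. Adding a multiple of $E$ to $A$ or $B$ shifts the objective by a constant on $\mathcal F$, so we may assume mean zero.

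Let $B^\circ$ be the orthogonal projection of $B$ onto the symmetric matrices with zero diagonal and zero line sums. With $s_i=\sum_{j\ne i}B_{ij}$,

$$
B^\circ_{ij}=B_{ij}-\frac{s_i+s_j}{n-2}+\frac{\sum_ls_l}{(n-1)(n-2)}\qquad(i\ne j).
$$

Define $A^\circ$ likewise. The following hold with probability tending to one, together with their analogues for $A$:

- $\max_i|s_i|=O(\sqrt{n\log n})$ and $\max_\pi|\langle C,Y_\pi\rangle|=O(n^{3/2}\sqrt{\log n})$, by Hoeffding's inequality and union bounds.
- $\|B\|^2\ge cn^2$, by the law of large numbers.
- $B$ has spectral norm $O(\sqrt n)$ [19, Section 4.4].

On this event, $A^\circ$ and $B^\circ$ have bounded entries, spectral norms $O(\sqrt{n\log n})$ and Frobenius norms at least $cn$. Also $\mathcal A(B^\circ\otimes A^\circ)=0$, and the range of $B^\circ\otimes A^\circ$ lies in that of $J\otimes J$. Hence, for a small constant $c_0>0$,

$$
Y=\widehat Y-\frac{c_0}{n^2\log n}\,B^\circ\otimes A^\circ\in\mathcal F .
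$$

Since $\langle C,B^\circ\otimes A^\circ\rangle=\|B^\circ\|^2\|A^\circ\|^2$, its value is at most $\langle C,\widehat Y\rangle-cn^2/\log n$. For large $n$, this is below every $\langle C,Y_\pi\rangle$. ∎

**Remark 2.1.** Many library instances have zero diagonals. The rotation leaves that class, and we have not proved Theorem 2.6 within it. However, the results below need only instability, which the zero-diagonal example of Section 2.2 has.

Theorem 2.6 also applies after one branching step. Take a zero-diagonal instance of order $n+1$, with leading blocks $A',B'$ and last columns $(a',0)$ and $(b',0)$. Fixing $\pi(n+1)=n+1$ gives the instance $(A'+\operatorname{Diag}(a'),\,B'+2\operatorname{Diag}(b'))$. This map is a linear isomorphism onto $\mathcal S^n\times\mathcal S^n$. So the theorem covers this subproblem of almost every zero-diagonal instance.

## 3 The Size of Approximate Multipliers

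Several terms of $\eta$ are divided by $\|S\|$ or $\|Z\|$, so large multipliers make them easier to reduce. The next theorem accounts for this and determines the exact exponent. We use the inequality

$$
\|S\|+\|Z\|\le\langle S+Z,\ I+\mathbf 1\mathbf 1^T\rangle\le K\|S+Z\|\qquad(S\in\mathcal K,\ Z\in\mathcal P). \tag{6}
$$

**Theorem 3.1.** *(a) If $(A,B)$ is unstable, then every $(X,y,S,Z)$ satisfies*

$$
\eta(X,y,S,Z)\ge c\,(1+\|y\|)^{-2}.
$$

*(b) For any $(A,B)$ and any $\lambda\ge1$, there is $b'$ with $\|b'-b\|\le K\lambda^{-2}$ such that (P), with $b'$ in place of $b$, has a KKT point of norm at most $K\lambda$. In particular, the exponent in (a) cannot be improved.*

*Proof.* (a) Put $\lambda=1+\|y\|$. We may assume that $\eta$ is below a small constant. Then $\operatorname{tr}X\le K$ and $\operatorname{dist}(X,\mathcal K)\le\eta(1+\|X\|)$ imply $\|X\|\le K$. Applying (6) to the projections of $S$ and $Z$ onto their cones gives $\|S\|+\|Z\|\le K\lambda$.

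Pair the identity $C=\mathcal A^*y+S+Z-R$ with $X$ and with the matrix $Y(s)$ of Lemma 2.3. We obtain

$$
\langle C,X\rangle\le\langle b,y\rangle+K\lambda\eta,\qquad \langle C,Y(s)\rangle\ge\langle b,y\rangle-K\lambda s^2-K\lambda\eta .
$$

Lemma 2.2 gives $\langle C,X\rangle\ge v-K\sqrt\eta$. Together with (2), these inequalities yield

$$
\kappa s\le K\big(\lambda s^2+\lambda\eta+\sqrt\eta\big)\qquad(0\le s\le s_0).
$$

Take $s$ to be a small multiple of $1/\lambda$. Then $\lambda^2\eta+\lambda\sqrt\eta\ge c$, which proves (a).

(b) Let $\bar X$ minimize

$$
\langle C,X\rangle+\tfrac12\lambda^3\|\mathcal AX-b\|^2\quad\text{over }\mathcal K\cap\mathcal P .
$$

On this cone, $\|X\|\le\operatorname{tr}X\le n+K\|\mathcal AX-b\|$. The minimum value is at most $v$. So $\bar X$ exists and is bounded uniformly in $\lambda\ge1$.

Put $b'=\mathcal A\bar X$ and $\delta=\|b'-b\|$. Lemma 2.2 gives

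$$
\tfrac12\lambda^3\delta^2\le v-\langle C,\bar X\rangle\le K\sqrt\delta ,
$$

so $\delta\le K\lambda^{-2}$. Thus $\bar y=\lambda^3(b-b')$ has norm at most $K\lambda$.

The interiors of $\mathcal K$ and $\mathcal P$ meet. Optimality of $\bar X$ therefore gives $C-\mathcal A^*\bar y=\bar S+\bar Z$, with $\bar S\in\mathcal K$ and $\bar Z\in\mathcal P$ orthogonal to $\bar X$. Their norms are at most $K\lambda$ by (6). ∎

## 4 Iteration Lower Bounds

### 4.1 SDPNAL+

We describe the features of the second stage of SDPNAL+ [21] that the proof uses. Write $w=(y,S,Z)$, always with $S\in\mathcal K$ and $Z\in\mathcal P$.

> **Algorithm SDPNAL+.** Fix $(w^0,X^0)$, $\sigma_0>0$, $\rho\ge1$ and $\tau_1,\tau_2\in(0,1)$. Outer iteration $k$ starts at $w^k$ and repeats Steps 1 and 2 before taking Step 3.
>
> **Step 1.** With $Z$ fixed, take Newton steps on $\varphi(y)=\min_{S\in\mathcal K}L_{\sigma_k}(y,S,Z;X^k)$. Each direction $d$ is a conjugate gradient iterate, started at zero, for
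> $$(V+\omega I)d=-\nabla\varphi(y),\qquad \omega=\tau_1\min\{\tau_2,\|\nabla\varphi(y)\|\}.$$
> The line search takes a step length of at most one and does not increase $\varphi$.
>
> **Step 2.** Minimize $L_{\sigma_k}(\cdot\,;X^k)$ over $S$, and then over $Z$.
>
> **Step 3.** Call the result $w^{k+1}$. Set $X^{k+1}=X^k+\sigma_kR(w^{k+1})$ and choose $\sigma_{k+1}\in[\sigma_k,\rho\sigma_k]$.

In Step 1, put $M=X^k+\sigma_k(\mathcal A^*y+Z-C)$ and let $X_+$ be its projection onto $\mathcal K$. Then

$$
\nabla\varphi(y)=\mathcal AX_+-b,\qquad V=\sigma_k\mathcal A\mathcal W\mathcal A^* .
$$

In an eigenbasis of $M$, the operator $\mathcal W$ multiplies entries by numbers in $[0,1]$, which equal one on the block of positive eigenvalues. Thus $\mathcal W\succeq0$ and $\mathcal WX_+=X_+$.

Define the inner gap

$$
\gamma_k(w)=L_{\sigma_k}(w;X^k)-\inf_{w'}L_{\sigma_k}(w';X^k).
$$

Stopping criterion (B1) of [21] implies $\sup_k\gamma_k(w^{k+1})<\infty$. We need nothing else about the inner stopping rules.

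**Theorem 4.1.** *Let $(A,B)$ be unstable, and suppose that $\gamma_k(w^{k+1})\le\bar\gamma$ for all completed outer iterations, with $\bar\gamma$ fixed. After a total of $N\ge1$ Newton steps, $\|y\|\le KN$. Consequently*

$$
\eta(X,y,S,Z)\ge cN^{-2}\ \text{ for all }X,S,Z,\qquad v-\ell(y,Z)\ge cN^{-1}\ \text{ for all }Z\in\mathcal P .
$$

*Proof.* We first bound the inner gaps and then the Newton directions. Observe that

$$
L_\sigma(w;X)=\max_Y\Big\{-\langle b,y\rangle+\langle Y,R(w)\rangle-\tfrac1{2\sigma}\|Y-X\|^2\Big\}.
$$

The expression in braces is affine in $w$ and strongly concave in $Y$. So the infimum over $w$ and the maximum may be exchanged [14, Theorem 37.3], which gives

$$
\inf_wL_\sigma(w;X)=\max_{Y\in\mathcal F}\Big\{-\langle C,Y\rangle-\tfrac1{2\sigma}\|Y-X\|^2\Big\}. \tag{7}
$$

Let $Y_*$ attain this maximum for $(\sigma_k,X^k)$. Since $-\langle b,y\rangle+\langle Y_*,R(w)\rangle\ge-\langle C,Y_*\rangle$, completing the square gives

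$$
2\sigma_k\gamma_k(w)\ge\|X^k+\sigma_kR(w)-Y_*\|^2 .
$$

As $\|Y_*\|\le n$, we have

$$
\|X^k+\sigma_kR(w)\|\le n+\sqrt{2\sigma_k\gamma_k(w)}. \tag{8}
$$

Take $w=w^{k+1}$ in (8). Since the penalties are nondecreasing, both $\|X^k\|^2$ and $\|X^{k+1}\|^2$ are at most $K\sigma_k$. By (7), the inner optimal values therefore lie in $[-v-K,-v]$. Moreover,

$$
L_{\sigma_{k+1}}(w^{k+1};X^{k+1})-L_{\sigma_k}(w^{k+1};X^k)=\frac{\sigma_k+\sigma_{k+1}}{2\sigma_k^2}\|X^{k+1}-X^k\|^2\le K .
$$

Hence the starting gaps $\gamma_k(w^k)$ are uniformly bounded. Steps 1 and 2 never increase the gap. Applying (8) with the minimizing $S$ gives $\|X_+\|\le K\sqrt{\sigma_k}$ at every Newton step.

Write $g=\nabla\varphi(y)$. The norms of conjugate gradient iterates started at zero increase to the norm of the solution [16, Theorem 2.1]. So $\|d\|\le\|(V+\omega I)^{-1}g\|$. If $\|g\|\le\tau_2$, this is at most $\|g\|/\omega=1/\tau_1$.

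Otherwise $\omega=\tau_1\tau_2$. Put $\Gamma=\sqrt{\sigma_k}\,\mathcal A\mathcal W^{1/2}$, so that $V=\Gamma\Gamma^*$ and $g=\sigma_k^{-1/2}\Gamma X_+-b$. The operator norm of $(\Gamma\Gamma^*+\omega I)^{-1}\Gamma$ is at most $1/(2\sqrt\omega)$. Therefore

$$
\|d\|\le\frac{\|X_+\|}{2\sqrt{\sigma_k\omega}}+\frac{\|b\|}{\omega}\le K .
$$

Only Newton steps change $y$, so $\|y\|\le KN$. Now apply Theorem 3.1(a) and (3). ∎

### 4.2 ADMM+ and SDPAD

> **Algorithm ADMM+** [18]. Fix $\sigma>0$ and $0<\tau<(1+\sqrt5)/2$. From $z=(X,y,Z)$, minimize $L_\sigma(\cdot\,;X)$ successively over $S$, $y$, $Z$ and $y$ again. This gives $(y^+,S^+,Z^+)$ with dual residual $R^+$. Set $X^+=X+\tau\sigma R^+$ and $\mathcal Tz=z^+=(X^+,y^+,Z^+)$.

Let $Q$ be the orthogonal projector onto $\operatorname{range}\mathcal A^*$. Put $u=\mathcal A^*y+Z$ and $\widetilde X=X+\sigma R^+$. The intermediate value $y^{1/2}$ satisfies $\mathcal A^*(y^{1/2}-y^+)=Q(Z^+-Z)$. The optimality conditions of one step are therefore

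$$
\mathcal K\ni\widetilde X-\sigma(u^+-u)\perp S^+,\qquad \mathcal P\ni\widetilde X+\sigma Q(Z^+-Z)\perp Z^+,\qquad \mathcal A\widetilde X=b. \tag{9}
$$

Define

$$
\|z\|_*^2=(\tau\sigma)^{-1}\|X\|^2+\sigma\|u\|^2+\sigma\|QZ\|^2 .
$$

This is a Euclidean norm, because $\mathcal A^*y=Qu-QZ$ and $Z=u-\mathcal A^*y$. The next lemma adapts the standard ADMM energy estimate [6, Appendix B] to two different right-hand sides.

**Lemma 4.2.** *Take one step from $z$ with right-hand side $b$, and one from $z'$ with right-hand side $b'$. Let the prefix $\delta$ denote differences between the two. Then*

$$
\|\delta z^+\|_*^2-\|\delta z\|_*^2+\sigma(1-\tau)\|\delta R^+\|^2+\sigma\|\delta R^+-(\delta u^+-\delta u)\|^2\le2\langle b-b',\delta y^+\rangle .
$$

*Proof.* By (9) and the self-duality of the two cones,

$$
\langle\delta\widetilde X-\sigma(\delta u^+-\delta u),\delta S^+\rangle\le0,\qquad \langle\delta\widetilde X+\sigma Q(\delta Z^+-\delta Z),\delta Z^+\rangle\le0 .
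$$

Also $\langle\delta\widetilde X,\mathcal A^*\delta y^+\rangle=\langle b-b',\delta y^+\rangle$. Add these three relations and substitute $\delta S^+=\delta R^+-\delta u^+$. Then use

$$
2\langle\delta\widetilde X,\delta R^+\rangle=\frac{\|\delta X^+\|^2-\|\delta X\|^2}{\tau\sigma}+(2-\tau)\sigma\|\delta R^+\|^2 .
$$

Apply the identity $2\langle a^+-a,a^+\rangle=\|a^+\|^2-\|a\|^2+\|a^+-a\|^2$ to $a=\delta u$ and to $a=Q\delta Z$. Dropping the term $\sigma\|Q(\delta Z^+-\delta Z)\|^2$ gives the claim. ∎

**Theorem 4.3.** *Let $(A,B)$ be unstable. From any starting point, the iterates of ADMM+ satisfy $\|y^k\|\le Kk^{1/3}$. Hence their residuals $\eta_k$ and certified bounds obey*

$$
\eta_k\ge ck^{-2/3},\qquad v-\ell(y^k,Z^k)\ge ck^{-1/3}\qquad\text{for every }k\ge1 .
$$

*Proof.* Fix $\lambda\ge1$ and take the KKT point of Theorem 3.1(b). Then $\bar z=(\bar X,\bar y,\bar Z)$ is a fixed point of the step with right-hand side $b'$.

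Write $\Delta u^{k}=u^{k}-u^{k-1}$ and $\Delta Z^k=Z^k-Z^{k-1}$. For $k\ge1$, the matrices $\widetilde X$ of two consecutive steps differ by $\sigma R^{k+1}+(\tau-1)\sigma R^k$. Comparing the last two conditions in (9) at these steps gives

$$
2\langle R^{k+1}+(\tau-1)R^k,\Delta u^{k+1}\rangle\le\|Q\Delta Z^k\|^2-\|Q\Delta Z^{k+1}\|^2 .
$$

Completing the square in $\Delta u^{k+1}$, we get

$$
\|R^{k+1}-\Delta u^{k+1}\|^2\ge\|R^{k+1}\|^2-(\tau-1)^2\|R^k\|^2+\|Q\Delta Z^{k+1}\|^2-\|Q\Delta Z^k\|^2 .
$$

Define $\Phi_k\ge0$ by

$$
\Phi_k^2=\|z^k-\bar z\|_*^2+\sigma(\tau-1)^2\|R^k\|^2+\sigma\|Q\Delta Z^k\|^2 .
$$

Apply Lemma 4.2 with $z'=\bar z$. Since $2-\tau\ge(\tau-1)^2$, we obtain

$$
\Phi_{k+1}^2\le\Phi_k^2+2\langle b-b',y^{k+1}-\bar y\rangle\le\Phi_k^2+K\lambda^{-2}\Phi_{k+1}.
$$

Thus $\Phi_{k+1}\le\Phi_k+K\lambda^{-2}$, while $\Phi_1\le K\lambda$. It follows that

$$
\|y^k\|\le K(\lambda+k\lambda^{-2}).
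$$

The constants do not depend on $\lambda$, so we may take $\lambda=k^{1/3}$. Theorem 3.1(a) and (3) complete the proof. ∎

The exponent $2/3$ is attained once the iteration is anchored in the manner of Halpern [7].

**Theorem 4.4.** *Let $(A,B)$ be unstable, let $\tau=1$, and set*

$$
z^{k+1}=\tfrac1{k+2}z^0+\tfrac{k+1}{k+2}\mathcal Tz^k .
$$

*Let $\eta_k$ be the residual of the output $(X^+,y^+,S^+,Z^+)$ of the step from $z^k$. For every $k\ge1$,*

$$
ck^{-2/3}\le\eta_k\le Kk^{-2/3},\qquad v-\ell(y^+,Z^+)\ge ck^{-1/3}.
$$

*Proof.* Lemma 4.2 with $b'=b$ shows that $\mathcal T$ is nonexpansive in $\|\cdot\|_*$. With $b'$ and $\bar z$ as in the preceding proof, it also gives $\|\mathcal Tz-\bar z\|_*\le\|z-\bar z\|_*+K\lambda^{-2}$. By induction,

$$
\|z^k-\bar z\|_*\le\|z^0-\bar z\|_*+Kk\lambda^{-2}.
$$

Taking $\lambda=k^{1/3}$ shows that $z^k$ and $\mathcal Tz^k$ have norm $O(k^{1/3})$. The two lower bounds follow as before.

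For the upper bound we use the potential argument of [4], which needs no fixed point. Put $g_k=z^k-\mathcal Tz^k$ and $h_k=z^k-z^0$. Then

$$
z^{k+1}-z^k=-g_k-\frac{h_{k+1}}{k+1}=-\frac{(k+1)g_k+h_k}{k+2}.
$$

Nonexpansiveness gives $2\langle g_{k+1}-g_k,z^{k+1}-z^k\rangle_*\ge\|g_{k+1}-g_k\|_*^2$. Use the first expression for $z^{k+1}-z^k$ against $g_{k+1}$, and the second against $g_k$. This shows that

$$
k(k+1)\|g_k\|_*^2+2(k+1)\langle g_k,h_k\rangle_*
$$

is nonincreasing. It vanishes at $k=0$, so $\|g_k\|_*\le2\|h_k\|_*/k\le Kk^{-2/3}$.

Finally, $\widetilde X=X^+$ and $R^+=(X^+-X)/\sigma$ when $\tau=1$. By (9), every term of $\eta_k$ is then at most $K\|g_k\|_*$. ∎

The directly extended three-block method SDPAD [20] has no comparable energy estimate. Its $y$-update alone gives a lower bound on average, for any step length and any penalties bounded away from zero.

**Theorem 4.5.** *Let $(A,B)$ be unstable. Let $(X^k,y^k,S^k,Z^k)$ be any sequence in which $y^{k+1}$ minimizes $L_{\sigma_k}(\cdot,S^k,Z^k;X^k)$ and $\inf_k\sigma_k>0$. Then $\sum_{j<k}\eta_j\ge ck^{1/3}$ for all large $k$. In particular, $\limsup_k k^{2/3}\eta_k>0$.*

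*Proof.* The update satisfies

$$
\mathcal A\mathcal A^*(y^{k+1}-y^k)=\sigma_k^{-1}(b-\mathcal AX^k)-\mathcal AR^k .
$$

Hence $\|y^{k+1}-y^k\|\le K_0\eta_k$ for some constant $K_0$. Put $s_k=1+\|y^0\|+K_0\sum_{j<k}\eta_j$, so that $s_k\ge1+\|y^k\|$. By Theorem 3.1(a),

$$
s_{k+1}^3-s_k^3\ge3K_0s_k^2\eta_k\ge c .
$$

Summing gives $s_k\ge(ck)^{1/3}$. ∎

**Remark 4.1.** These bounds are properties of the formulation (P). Appending the equations $YU=0$ leaves $\mathcal F$ unchanged and restores dual attainment for every objective, because $\widehat Y$ is positive definite on $U^\perp$. This amounts to the facial reduction of [22, 11]. Theorem 2.6 shows that, outside a null set, (P) needs such a repair to have multipliers precisely when the relaxation is inexact.

## References

[1] F. Alizadeh, J.-P. Haeberly and M. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997).

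[2] I. Bomze, J. Cheng, P. Dickinson and A. Lisser, *A fresh CP look at mixed-binary QPs: new formulations and relaxations*, Math. Program., 166 (2017).

[3] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610 (2026).

[4] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, COLT (2020).

[5] L. Ding, H. Lu and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054 (2026).

[6] M. Fazel, T. K. Pong, D. Sun and P. Tseng, *Hankel matrix rank minimization with applications to system identification and realization*, SIAM J. Matrix Anal. Appl., 34 (2013).

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967).

[8] D. Hou, T. Tang and K.-C. Toh, *A low-rank augmented Lagrangian method for doubly nonnegative relaxations of mixed-binary quadratic programs*, arXiv:2502.13849 (2025).

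[9] S. Kang and H. Yang, *Afterimage slow regions in first-order methods for linear conic programming*, arXiv:2609.09449 (2026).

[10] S. Kim, M. Kojima and K.-C. Toh, *A Lagrangian–DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems*, Math. Program., 156 (2016).

[11] D. E. Oliveira, H. Wolkowicz and Y. Xu, *ADMM for the SDP relaxation of the QAP*, Math. Program. Comput., 10 (2018).

[12] G. Pataki, *Characterizing bad semidefinite programs: normal forms and short proofs*, SIAM Rev., 61 (2019).

[13] J. Povh and F. Rendl, *Copositive and semidefinite relaxations of the quadratic assignment problem*, Discrete Optim., 6 (2009).

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] E. Ryu, Y. Liu and W. Yin, *Douglas–Rachford splitting and ADMM for pathological convex optimization*, Comput. Optim. Appl., 74 (2019).

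[16] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983).

[17] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000).

[18] D. Sun, K.-C. Toh and L. Yang, *A convergent 3-block semi-proximal alternating direction method of multipliers for conic programming with 4-type of constraints*, arXiv:1404.5378 (2014).

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] Z. Wen, D. Goldfarb and W. Yin, *Alternating direction augmented Lagrangian methods for semidefinite programming*, Math. Program. Comput., 2 (2010).

[21] L. Yang, D. Sun and K.-C. Toh, *SDPNAL+: a majorized semismooth Newton-CG augmented Lagrangian method for semidefinite programming with nonnegative constraints*, arXiv:1406.0942 (2014).

[22] Q. Zhao, S. Karisch, F. Rendl and H. Wolkowicz, *Semidefinite programming relaxations for the quadratic assignment problem*, J. Comb. Optim., 2 (1998).
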